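\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\let\epsilon=\varepsilon
\newcommand{\RR}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\OO}{{\mathcal O}}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newtheorem{defi}[prop]{Definition}
\newtheorem{lemm}[prop]{Lemma}
\newtheorem{corr}[prop]{Corollary}
\newtheorem{ass}{Assumption}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}

\title[Nonlinear model reduction of stochastic dynamics]{Nonlinear model reduction of linear parabolic stochastic dynamics with sharp memory bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask how many variables are needed to follow a mean-square stable linear stochastic evolution equation on a Hilbert space, when the drift generates an analytic semigroup and there are finitely many bounded multiplicative noise terms, controls and initial directions. With $L=\log(1/\epsilon)$, we construct reduced models of order $\exp((2+o(1))\sqrt{L\log L})$ that reproduce the full state to mean-square accuracy $\epsilon$ under all adapted square-integrable controls. They have linear time-periodic dynamics and a polynomial output map. No compactness is assumed, and in this generality linear time-invariant reduced models may need order $\epsilon^{-c}$. For Wiener noise and zero control, the same bound holds for the number of bits of memory, and an example with scalar output shows that no nonlinear model can lower the constant $2$. We obtain the same bound, with a matching example, for finite-horizon nonlinear filtering with a bounded sensor and a signal whose semigroup is analytic on $L^2$. The bounds concern the size of the reduced state, not the cost of evaluating the output map.
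\end{abstract}

\maketitle

\section{Introduction}

This article is about the amount of information that has to be carried forward in time in order to follow a stochastic partial differential equation (SPDE) with multiplicative noise. Model order reduction (MOR) rests on the expectation that this amount is small. Becker, Hartmann, Redmann and Richter \cite{BHRR19} bound the output error between two such systems, for feedback controls and non-zero initial states, by the trace norm of the difference of their Hankel operators. Their estimate certifies a reduced model once it has been built. It does not say how large a reduced model has to be. We answer that question, in the worst case over parabolic systems, when the reduced model may be nonlinear.

Let $X$ be a real separable Hilbert space and let $M=(M^1,\dots,M^q)$ be a square-integrable mean zero L\'evy process with $\E(M_1M_1^*)=I$. For adapted controls $u$ with values in $\RR^p$ and for $v\in\RR^{k_0}$, we consider the mild solution of
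\begin{equation}\label{eq:sys}
\mathrm dZ_t=(AZ_t+Bu_t)\dd t+\sum_{i=1}^qN_iZ_{t-}\dd M^i_t,\qquad Z_0=B_{\operatorname{in}}v .
\end{equation}
The operator $A$ generates an analytic semigroup, the operators $N_i,B,B_{\operatorname{in}}$ are bounded, and the system is mean-square stable. Outputs are of the form $Y=CZ$ with $C$ bounded. Our results revolve around the quantity
\begin{equation}\label{eq:rate}
\exp\Big((2+o(1))\sqrt{L\log L}\Big),\qquad L:=\log(1/\epsilon),
\end{equation}
which grows more slowly than every power of $1/\epsilon$ and faster than every power of $L$.
\begin{itemize}
\item A reduced model of order \eqref{eq:rate} reproduces the full state $Z$ to accuracy $\epsilon$, for all times and all adapted controls (Theorem \ref{theo:upper}). Neither a space dimension nor a compactness assumption enters.
\item For Wiener noise and $u=0$, a memory of \eqref{eq:rate} bits suffices (Corollary \ref{corr:bits}). For some system with one noise and one output, every model needs that many bits (Theorem \ref{theo:scalar}).
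\item For another such system, every linear time-invariant reduced model has order at least $\epsilon^{-c}$ (Proposition \ref{prop:linear}).
\end{itemize}

\subsection{Optimal control and filtering}
Since the error bound holds for all adapted controls, the reduced model can be placed inside a feedback loop. An optimal linear feedback for a quadratic cost then loses only $\OO(\epsilon^2)$, see Corollary \ref{corr:feedback}.

Nonlinear filtering is among the motivating examples of \cite{BHRR19}, and the Zakai equation is of the form \eqref{eq:sys}. Exact finite-dimensional filters fail to exist even for simple models \cite{HMS83,CM84}. We give a quantitative counterpart. Suppose that the sensor is bounded, the signal has an analytic semigroup on $L^2$, and its initial density is square-integrable. This covers reversible signals in any dimension. On a finite horizon, the posterior is then determined up to $\epsilon$ in mean total variation by a recursive statistic of size \eqref{eq:rate}. For stationary signals with a bounded transition density and an exponentially stable filter, this holds uniformly in time (Theorem \ref{theo:filter}). The finite-horizon bound is sharp for the number of bits (Theorem \ref{theo:hmm}).

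\subsection{Model order reduction}
We briefly place these results among earlier work.

\subsubsection{Linear reduced models}
For deterministic systems with an analytic semigroup and finitely many inputs and outputs, the singular values of the Gramians decay rapidly, with bounds of the form $e^{-c\sqrt r}$; see \cite{O10,St18} and the references therein. Ornstein--Uhlenbeck processes have Gramians of the same type. For multiplicative noise, Gramian-based methods are developed in \cite{BD11,BR15,BH19,BHRR19}, and low-rank approximability of the Gramians is studied in \cite{BB13,JMPR18}, with an emphasis on noise operators or commutators of low rank. Proposition \ref{prop:linear} shows that analyticity alone gives linear models no better than an algebraic rate. A similar barrier motivates nonlinear MOR for transport problems \cite{HPU26}.

\subsubsection{Nonlinear reduced models}
Our reduced state consists of iterated integrals of the noise. The following ideas are taken from elsewhere. Concatenating truncated expansions in iterated integrals is basic to rough path theory \cite{L98}. Integrals weighted by the semigroup are used in Taylor schemes for SPDEs \cite{JK11}, and chaos expansions of the Zakai equation on successive time steps in \cite{LMR97}. Fixed dynamics followed by an adjustable output map appear in \cite{BC85} and in reservoir computing \cite{CGGOT22}. We expand the semigroup by a standard contour argument, cf.\ \cite{LPS06}, and we trade order against resolution in the spirit of sparse grids \cite{Sm63}.

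The error bounds of schemes of a fixed order require a number of integrals that is a power of $1/\epsilon$. We let the order grow and depend on the time scale, which yields the constant in \eqref{eq:rate}. Classical lower bounds such as \cite{CC80} restrict the information that a scheme may use. Ours restricts only its amount, and is thus a statement about entropy; for the link between entropy and stable nonlinear approximation, see \cite{CDPW22}. To our knowledge, neither side of \eqref{eq:rate} was known.

\subsubsection{Limitations}
The output map of our model is a polynomial whose coefficients are computed from the full system, and we do not bound the cost of evaluating it. The results are asymptotic as $\epsilon\to0$. The lower bounds hold for examples constructed for the purpose, so a particular equation may admit much smaller models.

\subsection{Outline}
Section \ref{sec:nutshell} defines the reduced models and explains the construction, which is carried out in Section \ref{sec:upper}. Section \ref{sec:appl} treats feedback control and filtering. Section \ref{sec:lower} contains an entropy estimate for martingales, and Section \ref{sec:examples} applies it to obtain the extremal examples.

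\subsection{Further notation}
We write $\Omega_\infty=\Omega\times(0,\infty)$ and $L^2_{\operatorname{ad}}$ for the progressively measurable processes in $L^2(\Omega_\infty)$. Increments of $M$ after time $s$ are independent of the $\sigma$-algebra $\mathcal F_s$ of the filtration. The semigroup of $A$ is $T_t$, and $\Phi_{t,s}$ is the flow of \eqref{eq:sys} with $u=0$, with $\Phi_t=\Phi_{t,0}$; see \cite{PZ07} for the solution theory. The symbols $\lesssim$, $\OO$ and $c>0$ involve constants that are independent of $\epsilon$, of time, and of the integer $m$ used below.

We use hypercontractivity in the following form \cite[Ch.~5]{J97}. If the components of a random vector $y$ lie in the $n$-th Wiener chaos, then
\begin{equation}\label{eq:hyper}
\|y\|_{L^a(\Omega)}\le(a-1)^{n/2}\|y\|_{L^2(\Omega)},\qquad a\ge2 .
\end{equation}

\section{Nonlinear model reduction in a nutshell}\label{sec:nutshell}

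We treat the controls as additional drivers and put $\mathrm dM^{q+i}_t:=u^i_t\dd t$ for $1\le i\le p$.

\begin{defi}[Reduced model]
A reduced model of order $r$ consists of a process $\widetilde Z$ in $\RR^r$ and polynomial maps $G_t:\RR^r\to X$. The initial state $\widetilde Z_0$ is affine in $v$. Between the points of a uniform time grid,
\[
\mathrm d\widetilde Z_t=\widetilde A_t\widetilde Z_t\dd t+\sum_{i=1}^{q+p}\widetilde N_{i,t}\widetilde Z_{t-}\dd M^i_t,
\]
and at grid points some coordinates are reset to constants. The coefficients are deterministic and piecewise constant, and they and the resets are periodic in time. We write $\widehat Z_t:=G_t(\widetilde Z_t)$.
\end{defi}

A lower bound for arbitrary nonlinear models cannot count coordinates, since one real number can encode an entire path. We count bits instead.

\begin{defi}[Memory]\label{defi:bits}
Let $u=0$ and fix $v$. A $\beta$-bit model consists of random variables $S_0,S_1,\dots$, each with at most $2^\beta$ values, and an output process $\widehat Y$. Here $S_0$ is constant, and $S_{n+1}$ is a function of $S_n$ and the increments of $M$ on $[n,n+1]$. For $n\le t<n+1$, the output $\widehat Y_t$ is a function of $S_n$ and the increments on $[n,t]$. These functions are measurable, may depend on time, and are otherwise arbitrary. The memory $\beta(\epsilon)$ is the least $\beta$ for which $\|Y-\widehat Y\|_{L^2(\Omega_\infty)}\le\epsilon$ is possible.
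\end{defi}

The idea of the construction is as follows. The flow over a unit interval is a sum over finite sets of times at which the noise acts. We divide the interval repeatedly into $b\approx L$ parts, down to depth $m$. On a cell of length $b^{-\ell}$ we store the contributions of sets with at most $m-\ell$ points.
\begin{itemize}
\item Each point multiplies the number of coordinates by about $L$. Every level therefore needs about $L^m$ coordinates.
\item A set of times is missed only if it overfills a cell on every level of a nested chain. Such sets contribute about $L^{-m^2/4}$.
\item Equating this with $\epsilon$ gives $m\approx2\sqrt{L/\log L}$ and hence \eqref{eq:rate}.
\end{itemize}
The extremal examples are systems that respond to exactly these nested sets of times.

\section{Linear systems with multiplicative noise}\label{sec:upper}

\begin{ass}\label{ass:sys}
The operator $A$ generates an analytic semigroup, the operators $N_i$, $B$, $B_{\operatorname{in}}$ are bounded, and $\E\|\Phi_{t,s}x\|^2\lesssim e^{-c(t-s)}\|x\|^2$ for $x\in X$ and $t\ge s$.
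\end{ass}

Since $T_tx=\E\Phi_tx$, the semigroup is bounded. Up to and including Proposition \ref{prop:multi}, this is the only use of stability. We complexify $X$ and take real parts at the end. On $\bar X=X\oplus\mathbb C$ let
\[
\bar T_t=T_t\oplus1,\qquad\bar N_i=N_i\oplus0\quad(i\le q),\qquad\bar N_{q+i}(x,y)=(yB_i,0),
\]
where $B_i$ is the $i$-th column of $B$. We give $\bar X$ the equivalent norm $\sup_{t\ge0}\|\bar T_t\,\cdot\,\|$, in which every $\bar T_t$ is a contraction. Operator norms on $\bar X$ refer to this norm.

\begin{lemm}[Expansion of the semigroup]\label{lemm:exp}
There are $z_k\in\mathbb C$, $a_k>0$ and block diagonal operators $E_\nu$ on $\bar X$, indexed by $\nu=(k,l)\in\mathbb Z\times\mathbb N_0$, such that for $0<t\le1$
\[
\bar T_t=\sum_\nu e_\nu(t)E_\nu,\qquad e_\nu(t):=\frac{(a_kt)^l}{l!}e^{z_kt}.
\]
With $|\nu|=|k|+l$, we have $|e_\nu(t)|\lesssim1$, $\|E_\nu\|\lesssim1$ and $|e_\nu(t)|\,\|E_\nu\|\lesssim e^{-c|\nu|}t^{-1/4}$.
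\end{lemm}
\begin{proof}
Let $\bar A=A\oplus0$. By analyticity there are $\omega\ge2$ and $\vartheta\in(0,\pi/2)$ with
\[
\bar T_t=\frac1{2\pi i}\int_{\mathcal C}e^{(\omega+w)t}(\omega+w-\bar A)^{-1}\dd w,\qquad\mathcal C=\{-1-se^{\pm i\vartheta}:s\ge0\},
\]
and the resolvent is $\OO(1/|w|)$ on $\mathcal C$. Cut $\mathcal C$ geometrically into arcs $\mathcal C_k$, $k\in\mathbb Z$, with points $w_k\in\mathcal C_k$, such that $a_k:=-\operatorname{Re}w_k\ge ce^{c|k|}$ and $\mathcal C_k$ has length at most $a_k/4$. Put $z_k=\omega+w_k$ and expand $e^{(w-w_k)t}$ in its Taylor series. This gives the expansion with
\[
E_\nu=\frac1{2\pi i}\int_{\mathcal C_k}\Big(\frac{w-w_k}{a_k}\Big)^l(\omega+w-\bar A)^{-1}\dd w,\qquad\|E_\nu\|\lesssim4^{-l}.
\]
Finally, $x^le^{-x}/l!\le\min\{1,2^le^{-x/2}\}$ and $e^{-x/2}\le x^{-1/4}$ for $x=a_kt$.
\end{proof}

A \emph{configuration} on $I=[s,t]$ is a finite list $\sigma=((t_1,i_1),\dots,(t_n,i_n))$ of times $s<t_1<\dots<t_n<t$ and marks $i_j\in\{1,\dots,q+p\}$. A \emph{series} $U$ on $I$ assigns to each $\sigma$ a sum $U(\sigma)$ of products $D_n\bar N_{i_n}\cdots D_1\bar N_{i_1}D_0$ with block diagonal $D_j$. We put
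\[
\|U\|_*^2:=\sum_{n\ge0}\ \sum_{i_1,\dots,i_n}\int_{s<t_1<\dots<t_n<t}\|U(\sigma)\|^2\dd t_1\cdots\mathrm dt_n .
\]
The restrictions of $U$ to configurations with at most $j$ and more than $j$ points are denoted by $U^{\le j}$ and $U^{>j}$. If $I'$ follows $I$, series are multiplied by $(U'U)(\sigma)=U'(\sigma\cap I')U(\sigma\cap I)$, and then $\|U'U\|_*\le\|U'\|_*\|U\|_*$.

The \emph{value} of $U$ is the sum of the iterated integrals $\int U(\sigma)\dd M^{i_1}_{t_1}\cdots\mathrm dM^{i_n}_{t_n}$. The value of a product is the product of the values. For an $\mathcal F_s$-measurable $x$, let $U[x]$ be the $X$-component of the value applied to $(x,1)$. Then
\begin{equation}\label{eq:value}
\|U[x]\|_{L^2(\Omega)}\lesssim\|U\|_*\big(\|x\|_{L^2(\Omega)}+\|u\|_{L^2(\Omega\times I)}\big).
\end{equation}
Indeed, $U(\sigma)=0$ if a control mark occurs after the first position. The terms without a control mark depend only on $x$ and are bounded by It\^o's isometry. In the other terms, $u_{t_1}$ is independent of the later increments. We apply It\^o's isometry for fixed $t_1$, and then the Minkowski and Cauchy--Schwarz inequalities in $t_1$.

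The exact series is
\[
U_I(\sigma)=\bar T_{t-t_n}\bar N_{i_n}\cdots\bar T_{t_2-t_1}\bar N_{i_1}\bar T_{t_1-s}.
\]
Picard iteration gives $U_I[Z_s]=Z_t$. Moreover $U_{I\cup I'}=U_{I'}U_I$, and $\|U_I\|_*^2\le e^{\rho|I|}$ with $\rho:=\sum_i\|\bar N_i\|^2$.

The \emph{features} of an interval starting at $s$ are indexed by words $w=(\nu_0,i_1,\nu_1,\dots,i_n,\nu_n)$ in which only $i_1$ may be a control mark. They are defined by
\[
y_{\nu_0}(t)=e_{\nu_0}(t-s),\qquad y_{w,i,\nu}(t)=\int_s^te_\nu(t-\tau)\,y_w(\tau-)\dd M^i_\tau .
\]
Since $e_{k,l}'=z_ke_{k,l}+a_ke_{k,l-1}$, where $e_{k,-1}=0$, they satisfy
\begin{equation}\label{eq:features}
\mathrm dy_{w,i,(k,l)}=\big(z_ky_{w,i,(k,l)}+a_ky_{w,i,(k,l-1)}\big)\dd t+\delta_{l0}\,y_w(t-)\dd M^i_t .
\end{equation}
Let $\mathcal W_j$ be the set of words with $n\le j$ and $\sum_h|\nu_h|\le c_0L$. The features indexed by $\mathcal W_j$ solve a closed linear system.

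\begin{lemm}[Terms of low order]\label{lemm:low}
For a suitable constant $c_0$ and every interval with $|I|\le1$, there is a series $P^j_I$, supported on configurations with at most $j$ points and exact on the empty one, such that $\|U_I^{\le j}-P_I^j\|_*\lesssim\epsilon^3$. Its value is an affine function of the features indexed by $\mathcal W_j$, and
\begin{equation}\label{eq:count}
\#\mathcal W_j\le e^{\OO(\sqrt L+j)}L^{j+1}.
\end{equation}
\end{lemm}
\begin{proof}
For a configuration with $1\le n\le j$ points, expand the $n+1$ semigroup factors by Lemma \ref{lemm:exp} and keep the terms with $\sum_h|\nu_h|\le c_0L$. If $\tau_0,\dots,\tau_n$ are the gaps, the omitted terms have norm at most $e^{\OO(n)}e^{-cc_0L/2}\prod_h\tau_h^{-1/4}$. By Dirichlet's formula,
\[
\int\prod_{h=0}^n\tau_h^{-1/2}\dd t_1\cdots\mathrm dt_n=\frac{\pi^{(n+1)/2}|I|^{(n-1)/2}}{\Gamma((n+1)/2)} .
\]
The sum over $n$ therefore converges, and the error is $\OO(\epsilon^3)$ for large $c_0$.

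Let $\alpha=L^{-1/2}$. The number of admissible $(\nu_0,\dots,\nu_n)$ is at most $e^{\alpha c_0L}(\sum_\nu e^{-\alpha|\nu|})^{n+1}$, and $\sum_\nu e^{-\alpha|\nu|}\lesssim\alpha^{-2}=L$. This proves \eqref{eq:count}.
\end{proof}

\subsection{Error bounds}
We first approximate the flow within a unit interval. Let $b=\lceil L\rceil$. The \emph{cells} of level $\ell\in\{0,\dots,m\}$ are the $b^\ell$ consecutive subintervals of $[0,1]$ of length $b^{-\ell}$. For each of them we store the features indexed by $\mathcal W_{m-\ell}$. They evolve by \eqref{eq:features} during the cell and are frozen afterwards.

\begin{prop}[Multilevel approximation]\label{prop:multi}
There is $m=(2+o(1))\sqrt{L/\log L}$ such that the number of stored features is at most \eqref{eq:rate} and the following holds. For each $t\in[0,1]$ there is a series $\widehat U$ on $[0,t]$, exact on the empty configuration, with
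\[
\|U_{[0,t]}-\widehat U\|_*\lesssim\delta:=\epsilon L^{-3}.
\]
Its value is a polynomial in the features stored at time $t$, with degree at most $L$ and coefficients of norm $e^{\OO(L)}$.
\end{prop}
\begin{proof}
Intersect all cells with $[0,t]$. On level $m$ put $V_I=P_I^0$. For a cell $I$ of level $\ell<m$ with consecutive children $I_1,\dots,I_b$, put
\begin{equation}\label{eq:rec}
V_I=P_I^{m-\ell}+\big(V_{I_b}\cdots V_{I_1}\big)^{>m-\ell}.
\end{equation}
We take $\widehat U=V_{[0,t]}^{\le L}$. Numbers of points add under products. Hence the value of $\widehat U$ is a sum of distinct monomials, each a product of features of disjoint cells with $n\le L$ marks in total. The coefficient of such a monomial is a product of $n$ operators $\bar N_i$, at most $2n$ operators $E_\nu$, and contractions. This proves the last assertion.

Define $V_I^\circ$ by the same recursion with $U_I^{\le j}$ in place of $P_I^j$. By induction, $V_I^\circ(\sigma)$ is either $U_I(\sigma)$ or $0$. At the root, it can differ from $U_{[0,t]}(\sigma)$ only if there are cells $I^0\supset\dots\supset I^m$, one on each level, such that
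\begin{equation}\label{eq:bad}
\#(\sigma\cap I^\ell)>m-\ell\qquad\text{for all }0\le\ell\le m .
\end{equation}
Since $\|U_{[0,t]}(\sigma)\|\le\prod_h\|\bar N_{i_h}\|$, the quantity $\|U_{[0,t]}-V^\circ_{[0,t]}\|_*^2$ is at most $e^\rho$ times the probability that a Poisson process of intensity $\rho$ admits such a chain. Under \eqref{eq:bad} we can pick distinct points of $\sigma$ from $I^m,I^{m-1},\dots,I^0$ in turn. For a given chain, the expected number of such choices is at most $\prod_{\ell=0}^m\rho b^{-\ell}$. There are at most $b^m$ chains, so
\begin{equation}\label{eq:poisson}
\|U_{[0,t]}-V^\circ_{[0,t]}\|_*^2\le e^\rho\rho^{m+1}b^{-m(m-1)/2}.
\end{equation}
We fix $m=(2+o(1))\sqrt{L/\log L}$ such that the right-hand side is at most $\delta^2$.

Next, let $\Delta_\ell$ be the maximum of $\|V_I-V_I^\circ\|_*$ on level $\ell$. Then $\Delta_m=0$. From $\|V_I^\circ\|_*\le e^{\rho|I|/2}$, Lemma \ref{lemm:low} and \eqref{eq:rec}, we obtain
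\[
\Delta_\ell\le\OO(\epsilon^3)+e^{\rho/2}\big((1+\Delta_{\ell+1})^b-1\big).
\]
Since $e^{\OO(m)}b^m=\epsilon^{-o(1)}$, induction gives $\Delta_0\le e^{\OO(m)}b^m\epsilon^3\lesssim\epsilon^2$. Also $\|U_{[0,t]}^{>L}\|_*^2\le\sum_{n>L}\rho^n/n!\lesssim\epsilon^4$. Together with \eqref{eq:poisson}, this proves the error bound.

By \eqref{eq:count}, the number of features is at most
\[
\sum_{\ell=0}^mb^\ell\,\#\mathcal W_{m-\ell}\le e^{\OO(\sqrt L+m)}L^{m+1}=\exp\big((2+o(1))\sqrt{L\log L}\big).\qedhere
\]
\end{proof}

Stability now allows us to forget all but the last $\OO(L)$ unit intervals.

\begin{theo}[Error bound]\label{theo:upper}
Under Assumption \ref{ass:sys} there are reduced models of order at most $\exp((2+o(1))\sqrt{L\log L})$, as $\epsilon\to0$, such that for all $v\in\RR^{k_0}$ and $u\in L^2_{\operatorname{ad}}$
\[
\sup_{t\ge0}\|Z_t-\widehat Z_t\|_{L^2(\Omega)}+\|Z-\widehat Z\|_{L^2(\Omega_\infty)}\le\epsilon\big(|v|+\|u\|_{L^2(\Omega_\infty)}\big).
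\]
The maps $G_t$ have degree $\OO(L^2)$, and $\widehat Z$ is linear in $(v,u)$. The order and the dynamics of $\widetilde Z$ depend on the system only through $q,p,k_0$, the sector and resolvent bound of $A$, the stability constants, and the norms of $N_i,B,B_{\operatorname{in}}$.
\end{theo}
\begin{proof}
Let $n_0=\lceil c_1L\rceil$ with a large constant $c_1$. The reduced state consists of $v$ and the real and imaginary parts of the features of the current and the $n_0$ preceding unit intervals. At integer times, the coordinates of the oldest interval are reset and reused. By \eqref{eq:features} and Proposition \ref{prop:multi}, this is a reduced model of the stated order.

Given $t$, let $s=\max\{\lfloor t\rfloor-n_0,0\}$. Put $x_s=B_{\operatorname{in}}v$ if $s=0$, and $x_s=0$ otherwise. For $k=s,\dots,\lfloor t\rfloor$, let $k'=\min\{k+1,t\}$, let $\widehat U_k$ be the series of Proposition \ref{prop:multi} on $[k,k']$, and set $x_{k'}=\widehat U_k[x_k]$. We define $\widehat Z_t$ as the real part of $x_t$. It is a polynomial in $\widetilde Z_t$ of degree $\OO(L^2)$ and is linear in $(v,u)$.

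Let $Z^\circ$ be the exact solution started from $x_s$ at time $s$, and put $w_t=\|x_s\|+\|u\|_{L^2(\Omega\times(s,t))}$. Stability gives $\|Z^\circ_\tau\|_{L^2(\Omega)}\lesssim w_t$ on $[s,t]$. For $\tau\in\{s,s+1,\dots,\lfloor t\rfloor,t\}$ we have the telescoping identity
\begin{equation}\label{eq:tele}
x_\tau-Z_\tau^\circ=\sum_{s\le k<\tau}\Phi_{\tau,k'}\big(\widehat U_k-U_{[k,k']}\big)[x_k].
\end{equation}
Let $\Delta$ be the largest $L^2(\Omega)$-norm of the left-hand side. By \eqref{eq:value}, $\Delta\lesssim n_0\delta(w_t+\Delta)$. Hence $\Delta\lesssim n_0\delta w_t$ for small $\epsilon$.

The difference $Z_t-Z_t^\circ$ vanishes if $s=0$. Otherwise it equals $\Phi_{t,s}Z_s$ and has norm $\OO(e^{-cn_0})\|Z_s\|_{L^2(\Omega)}$. With $w=|v|+\|u\|_{L^2(\Omega_\infty)}$, we have
\[
w_t\lesssim w,\qquad\int_0^\infty w_t^2\dd t\lesssim n_0w^2,\qquad\sum_{s\in\mathbb N}\|Z_s\|_{L^2(\Omega)}^2\lesssim w^2,
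\]
the last by stability and Young's inequality. Both errors in the theorem are therefore $\OO(n_0^{3/2}\delta+e^{-cn_0})w=o(\epsilon)w$.
\end{proof}

The stored coordinates need only moderate precision.

\begin{corr}[Memory bound]\label{corr:bits}
Let Assumption \ref{ass:sys} hold, let $M$ be a Wiener process, let $u=0$ and fix $v$. There is a $\beta$-bit model with $\beta$ at most \eqref{eq:rate} that approximates $Z$ to accuracy $\epsilon$ in both norms of Theorem \ref{theo:upper}. In particular, $\beta(\epsilon)$ is at most \eqref{eq:rate} for every bounded $C$.
\end{corr}
\begin{proof}
At the end of each unit interval, round each of its coordinates $y$ towards zero to a multiple $y'$ of $\eta$ in $[-1/\eta,1/\eta]$. Then $|y'|\le|y|$ and $|y-y'|\le\eta(1+y^2)$. Each $y$ lies in a Wiener chaos of order at most $m$ and has $L^2$-norm at most $e^{\OO(m)}$. The map $G_t$ has degree $\OO(L^2)$, at most $e^{\OO(L^3)}$ monomials, and coefficients of norm $e^{\OO(L^2)}$. By H\"older's inequality and \eqref{eq:hyper}, rounding changes $\widehat Z_t$ by at most $\eta e^{\OO(L^3)}$ in $L^2(\Omega)$. For $t\ge n_0+1$ the output is zero with and without rounding. Thus $\OO(L^3)$ bits per coordinate suffice. This factor, like a constant factor in $\epsilon$, is absorbed in \eqref{eq:rate}.
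\end{proof}

\section{Optimal control and nonlinear filtering}\label{sec:appl}

\subsection{Linear quadratic regulator}
Let $J(u)=\|CZ\|^2_{L^2(\Omega_\infty)}+\langle u,Ru\rangle_{L^2(\Omega_\infty)}$ with $R>0$. We evaluate a feedback law on the reduced model, which is driven by the noise and by the control that is actually applied.

\begin{corr}[Reduced feedback]\label{corr:feedback}
Let Assumption \ref{ass:sys} hold, and let $F:X\to\RR^p$ be a bounded linear feedback whose closed loop is mean-square exponentially stable. Let $u_F$ be the control it generates. For small $\epsilon$, the equation $u=F\widehat Z$ has a unique solution $\widehat u\in L^2_{\operatorname{ad}}$, and $\|\widehat u-u_F\|\lesssim\epsilon|v|$. If $u_F$ minimizes $J$, then $J(\widehat u)-J(u_F)\lesssim\epsilon^2|v|^2$.
\end{corr}
\begin{proof}
By stability of the closed loop, the equation $u=FZ+f$ has the unique solution $u=u_F+Hf$, with $H$ bounded on $L^2_{\operatorname{ad}}$. Our equation therefore reads $u=u_F+HF(\widehat Z-Z)$. By Theorem \ref{theo:upper}, its right-hand side is an affine contraction in $u$ and differs from $u_F$ by $\OO(\epsilon)(|v|+\|u\|)$. This proves the first claim. The second follows because $J$ is a continuous quadratic functional whose derivative vanishes at $u_F$.
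\end{proof}

\subsection{Nonlinear filtering}
Let $\theta$ be a time-homogeneous Markov process with c\`adl\`ag paths in a Polish space. It is observed through $W_t=\int_0^th(\theta_s)\dd s+W'_t$, where $W'$ is an independent Wiener process in $\RR^q$.

\begin{ass}\label{ass:filter}
The sensor $h$ is bounded and measurable. For some probability measure $\mu$, the law of $\theta_0$ has a density in $X=L^2(\mu)$, and densities evolve by an analytic semigroup $T_t$ on $X$.
\end{ass}

The condition on the semigroup holds whenever $\theta$ is reversible with respect to $\mu$. We recall the reference measure formulation \cite[Ch.~3]{BC09}. On each finite horizon there is a measure $\mathbb Q$ under which $W$ is a Wiener process independent of $\theta$. The unnormalized conditional density $Z_t$ solves \eqref{eq:sys} with $M=W$, $B=0$ and $N_i$ the multiplication by $h_i$; in the present generality one sees this by expanding the likelihood in iterated integrals. The posterior density is $\pi_t=Z_t/\|Z_t\|_{L^1}$, and $\|Z_t\|_{L^1}$ is the density of the law of the observations with respect to $\mathbb Q$.

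For an approximation $\widehat Z_t$, let $\widehat\pi_t$ be its normalized positive part, with $\widehat\pi_t=1$ if that part vanishes. Then $\|Z_t\|_{L^1}\|\pi_t-\widehat\pi_t\|_{L^1}\le2\|Z_t-\widehat Z_t\|_{L^1}$, and hence
\begin{equation}\label{eq:KS}
\E\|\pi_t-\widehat\pi_t\|_{L^1}\le2\,\E_{\mathbb Q}\|Z_t-\widehat Z_t\|_X .
\end{equation}
Let $\pi_{t,s}$ be the density of $\theta_t$ given only the increments of $W$ on $[s,t]$.

\begin{theo}[Approximate finite-dimensional filters]\label{theo:filter}
Let Assumption \ref{ass:filter} hold.
\begin{enumerate}
\item For each $t_0<\infty$ there is a reduced model, driven by $W$ and of order at most \eqref{eq:rate}, with $\sup_{t\le t_0}\E\|\pi_t-\widehat\pi_t\|_{L^1}\le\epsilon$. The same accuracy is attained by a $\beta$-bit model with $\beta$ at most \eqref{eq:rate}.
\item Suppose in addition that $\theta$ is stationary with law $\mu$, that $T_1$ is bounded from $L^1$ to $L^\infty$, and that $\E\|\pi_t-\pi_{t,s}\|_{L^1}\lesssim e^{-c(t-s)}$. Then a reduced model of order at most \eqref{eq:rate} achieves $\sup_{t\ge0}\E\|\pi_t-\widehat\pi_t\|_{L^1}\le\epsilon$.
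\end{enumerate}
\end{theo}

The last hypothesis in (2) is a form of exponential filter stability; see \cite{AZ97} for that subject.

\begin{proof}
For large $a$, the equation for $e^{-at}Z_t$ satisfies Assumption \ref{ass:sys} under $\mathbb Q$. Part (1) thus follows from Theorem \ref{theo:upper}, Corollary \ref{corr:bits} and \eqref{eq:KS}.

For (2) we first show that
\begin{equation}\label{eq:firstmoment}
\E_{\mathbb Q}\|\Phi_{t,s}x\|_X\lesssim\|x\|_X\qquad\text{for all }t\ge s .
\end{equation}
This is clear for $t-s\le1$. The flow is positive and preserves mass in the mean, so $\E_{\mathbb Q}\|\Phi_{t,s}x\|_{L^1}\le\|x\|_{L^1}$. Now let $x$ be a probability density, let $\mathcal L$ be the likelihood on $[0,1]$, and let $\E_x$ average over the signal alone, started from $x$. Then
\[
\langle\Phi_1x,f\rangle=\E_x\big(\mathcal Lf(\theta_1)\big)\le(\E_x\mathcal L^2)^{1/2}\|T_1x\|_{L^\infty}^{1/2}\|f\|_X ,
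\]
and $\E_{\mathbb Q}\E_x\mathcal L^2\le e^{\|h\|_\infty^2}$. Therefore $\E_{\mathbb Q}\|\Phi_1x\|_X\lesssim\|x\|_{L^1}$ for all $x\in X$, and \eqref{eq:firstmoment} follows.

We use the model from the proof of Theorem \ref{theo:upper} for the undamped equation, but always start from $x_s=1$. By stationarity, $Z^\circ_t$ is the unnormalized version of $\pi_{t,s}$. Apply \eqref{eq:value} conditionally on $\mathcal F_k$ and use \eqref{eq:firstmoment} in \eqref{eq:tele}. The same absorption as before, now in $L^1(\Omega)$, gives $\E_{\mathbb Q}\|x_t-Z_t^\circ\|_X\lesssim n_0\delta$. By \eqref{eq:KS} on $[s,t]$ and filter stability, $\E\|\pi_t-\widehat\pi_t\|_{L^1}\lesssim n_0\delta+e^{-cn_0}=o(\epsilon)$.
\end{proof}

\section{Entropy estimates}\label{sec:lower}

From now on $W$ is a scalar Wiener process. A random vector whose covariance has high rank may still be a function of a few variables, so Gramians alone cannot bound the memory from below. For martingales we use the quadratic variation instead. The regularization in the next proof is familiar from stochastic regression, cf.\ \cite{LW82}.

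\begin{lemm}\label{lemm:mart}
Let $J$ be an adapted square-integrable process in $\RR^d$, and let $\zeta=\int_0^1J_s\dd W_s$ and $\Sigma_t=\int_0^tJ_sJ_s^*\dd s$. If a random variable $S$ takes at most $2^\beta$ values, where $\beta\ge1$, then, with an absolute constant,
\[
\E\big|\E(\zeta\mid S)\big|^2\lesssim\big(\beta\,\E\tr\Sigma_1^2\big)^{1/2}.
\]
\end{lemm}
\begin{proof}
For $\alpha>0$ let $H_t=\alpha(\alpha+\Sigma_t)^{-1}$ and $\zeta'=\int_0^1H_sJ_s\dd W_s$. Since $\alpha\dot H_t=-H_tJ_tJ_t^*H_t$, the quadratic variation of $\zeta'$ is $\alpha(I-H_1)\le\alpha I$. Thus $\mathbb P(|\langle x,\zeta'\rangle|>y)\le2e^{-y^2/(2\alpha)}$ for every unit vector $x$.

For each value $s$ of $S$, let $x_s$ be a unit vector in the direction of $\E(\zeta'\mid S=s)$. Jensen's inequality and a union bound give
\[
\E|\E(\zeta'\mid S)|^2\le\E\max_s\langle x_s,\zeta'\rangle^2\lesssim\alpha\beta .
\]
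On the other hand, $(I-H_t)^2\le\Sigma_t/(4\alpha)$, so
\[
\E|\zeta-\zeta'|^2\le\frac1{4\alpha}\E\int_0^1\langle\Sigma_tJ_t,J_t\rangle\dd t=\frac{\E\tr\Sigma_1^2}{8\alpha}.
\]
It remains to optimize over $\alpha$.
\end{proof}

We apply this to a cascade of filters on finer and finer time scales. For a large integer $m$, put
\[
b=m^2,\qquad d=b^m,\qquad\lambda_a=e^{a/m}\quad(1\le a\le b),\qquad D=\operatorname{diag}(\lambda_a).
\]
Let $\mathbf 1=(1,\dots,1)\in\RR^b$. The components of $e^{-tD}\mathbf 1$ have the Gram matrix $\Gamma=((\lambda_a+\lambda_{a'})^{-1})$ in $L^2(0,\infty)$. By Cauchy's determinant formula,
\begin{equation}\label{eq:cauchy}
(\Gamma^{-1})_{aa}=2\lambda_a\prod_{a'\ne a}\Big(\frac{\lambda_a+\lambda_{a'}}{\lambda_a-\lambda_{a'}}\Big)^2 .
\end{equation}
Since $\sum_{l\ge1}\log\coth(l/2m)\le2m\int_0^\infty\log\coth x\dd x=\OO(m)$, we get $\|\Gamma^{-1}\|\le e^{\OO(m)}$. Define
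\[
\varphi(t)=\Gamma^{-1/2}e^{-tD}\mathbf 1,\qquad\varphi_j(t)=b^{j/2}\varphi(b^jt).
\]
Then
\begin{equation}\label{eq:phi}
\int_0^\infty\varphi_j\varphi_j^*\dd t=I,\qquad\int_0^\infty t|\varphi_j(t)|^2\dd t\lesssim mb^{1-j}.
\end{equation}
The second bound follows by scaling from $\int|\varphi|^2=b$ and $|\varphi(t)|^2\le be^{\OO(m)-2t}$. The cascade is
\begin{equation}\label{eq:cascade}
J^0_t=1,\qquad J^j_t=\int_0^tJ_s^{j-1}\otimes\varphi_j(t-s)\dd W_s\in(\RR^b)^{\otimes j},\qquad\zeta_m=\int_0^1J^m_s\dd W_s .
\end{equation}

\begin{prop}[Entropy of the cascade]\label{prop:cascade}
There is $c_2>0$ such that, for all large $m$ and all non-empty sets $\mathcal A\subset\RR^d$ with $\log_2\#\mathcal A\le e^{-c_2m}d$,
\[
\E\dist(\zeta_m,\mathcal A)\ge e^{-c_2m}\sqrt d .
\]
\end{prop}
\begin{proof}
By It\^o's isometry, $\E|J_t^j|^2=b^j\,\mathbb P(\tau_1+\dots+\tau_j\le t)$, where the $\tau_i$ are independent with densities $|\varphi_i|^2/b$. By \eqref{eq:phi}, $\sum_i\E\tau_i=\OO(1/m)$. Hence $\E|J^j_t|^2\le b^j$ and $\E|\zeta_m|^2=(1-\OO(1/m))d$.

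We next estimate $\tr\Sigma_1^2=2\int_0^1\int_s^1\langle J^m_s,J^m_t\rangle^2\dd t\dd s$. Fix $s$ and write $x=J_s^m$. Regard the tensor $x$ as a linear map $x_j:(\RR^b)^{\otimes j}\to(\RR^b)^{\otimes(m-j)}$ by contracting its first $j$ factors. Then $\|x_j\|\le|x|$, and \eqref{eq:phi} gives
\[
\int_0^\infty|x_j(y\otimes\varphi_j(t))|^2\dd t=|x_{j-1}y|^2 .
\]
Let $\alpha_j=\E(\int_s^1|x_jJ_t^j|^2\dd t\mid\mathcal F_s)$, so that $\alpha_0\le|x|^2$. Split the integral defining $J^j_t$ at time $s$, and denote the part over $[0,s]$ by $J^j_{t,s}$. The conditional It\^o isometry yields
\[
\alpha_j\le\alpha_{j-1}+|x|^2\int_s^1|J^j_{t,s}|^2\dd t .
\]
By \eqref{eq:phi},
\[
\int_s^1\E|J^j_{t,s}|^2\dd t\le b^{j-1}\int_0^\infty t|\varphi_j(t)|^2\dd t\lesssim m .
\]
The Cauchy--Schwarz inequality and \eqref{eq:hyper} now give $\E\alpha_m\lesssim m9^md$. Therefore $\E\tr\Sigma_1^2\le e^{\OO(m)}d$.

Let $S$ be a point of $\mathcal A\cup\{0\}$ nearest to $\zeta_m$, and let $\Delta=|\zeta_m-S|$. If $c_2$ is large, Lemma \ref{lemm:mart} shows that
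\[
\E\Delta^2\ge\E|\zeta_m|^2-\E|\E(\zeta_m\mid S)|^2\ge d/2 .
\]
Moreover $\E\Delta^4\le\E|\zeta_m|^4\le9^{m+1}d^2$ by \eqref{eq:hyper}. H\"older's inequality gives $\E\Delta\ge(\E\Delta^2)^{3/2}(\E\Delta^4)^{-1/2}$, which proves the claim.
\end{proof}

Both extremal examples will show that accuracy $\epsilon\le\epsilon_m$ needs at least $e^{-c_2m}d-\OO(L)$ bits, where
\begin{equation}\label{eq:epsm}
\epsilon_m=\exp\big(-(\tfrac12+o(1))m^2\log m\big).
\end{equation}
Given $\epsilon$, take the largest $m$ with $\epsilon\le\epsilon_m$. Then $L\sim\frac12m^2\log m$, so $\sqrt{L\log L}\sim m\log m$. Since $\log d=2m\log m$, the resulting lower bound is \eqref{eq:rate}.

\section{Examples}\label{sec:examples}

\subsection{A hidden Markov chain}
We first show that Theorem \ref{theo:filter}(1) is sharp.

\begin{theo}[Lower bound for filters]\label{theo:hmm}
There are a Markov chain on a countable set and a sensor with values in $\{-1,0,1\}$ that satisfy Assumption \ref{ass:filter} and have the following property. If $\mathcal A$ is a set of at most $2^\beta$ probability densities with $\E\dist_{L^1}(\pi_1,\mathcal A)\le\epsilon$, then $\beta\ge\exp((2-o(1))\sqrt{L\log L})$.
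\end{theo}
\begin{proof}
\emph{The chain.} The state space is a disjoint union of finite trees, one for each large $m$. The chain starts at the root of the $m$-th tree with probability $p_m$ proportional to $32^{-m}$. Put $\gamma=\exp(m\sqrt{\log m})$ and $\kappa_j=\gamma b^j$. The chain leaves the root at rate $1/\gamma$ and then passes through stages $j=1,\dots,m+1$.
\begin{itemize}
\item It draws a uniform sign $\sigma_j$ and enters a \emph{flash} state, in which $h=\sigma_j$. It leaves this state at rate $\kappa_j$.
\item If $j\le m$, it draws $a_j$ uniformly from $\{1,\dots,b\}$ and enters a waiting state, which it leaves at rate $b^j\lambda_{a_j}$. If $j=m+1$, it is absorbed.
\end{itemize}
Each state records all draws made so far, and $h=0$ outside the flash states.

To check Assumption \ref{ass:filter}, let $q(x)$ be the exit rate of $x$ and $P(x)$ the probability of visiting $x$. Let $\mu(x)$ be proportional to $4^{\operatorname{depth}(x)}P(x)/(1+q(x))$. This is summable, since the $m$-th tree has depth $2m+2$, and the initial density is bounded. For a density $f$ put $\psi=f\sqrt{(1+q)\mu}$. The form of $1-A$ is $\langle\psi,\psi'\rangle$ minus a sum over edges $x\to y$ of terms of modulus at most $\frac12\sqrt{P(y)/P(x)}\,|\psi(x)||\psi'(y)|$. By the Cauchy--Schwarz inequality, this sum is at most $\frac12|\psi||\psi'|$. The forms are thus uniformly sectorial over all trees, and $T_t$ is analytic.

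\emph{The cascade inside the filter.} We work under $\mathbb Q$ on the $m$-th tree and regard $Z_t$ as a measure. For each $(a_1,\dots,a_{j-1})$, sum the masses of the $j$-th flash states over the signs, with the weights $\sigma_1\cdots\sigma_{j-1}$ and $\sigma_1\cdots\sigma_j$. This defines vectors $E^j$ and $O^j$ in $(\RR^b)^{\otimes(j-1)}$, respectively. They start from zero, and the Zakai equation gives
\[
\mathrm dE^j=(F^{j-1}-\kappa_jE^j)\dd t+O^j\dd W,\qquad\mathrm dO^j=-\kappa_jO^j\dd t+E^j\dd W,
\]
where $F^0_t=p_m\gamma^{-1}e^{-t/\gamma}$ and
\[
F^j_t=\int_0^t\kappa_jO_s^j\otimes f_j(t-s)\dd s,\qquad f_j(t)=b^{j-1}De^{-b^jtD}\mathbf 1 .
\]
Let $g_j(t)=\kappa_je^{-\kappa_jt}$ and $V_j=\gamma b^{j/2+1}\Gamma^{-1/2}D^{-1}$, so that $V_jf_j=\kappa_j\varphi_j$. Put
\[
K^j=\gamma p_m^{-1}\kappa_{j+1}(V_1\otimes\dots\otimes V_j)E^{j+1},\qquad0\le j\le m .
\]
Eliminating $O^j$ and $F^j$, we find $(I-\mathcal S_1)K^0=g_1*e^{-\cdot/\gamma}$ and
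\begin{equation}\label{eq:true}
\big((I-\mathcal S_{j+1})K^j\big)_t=\int_0^tK_s^{j-1}\otimes(g_{j+1}*g_j*\varphi_j)(t-s)\dd W_s .
\end{equation}
Here $\mathcal S_j$ is the square of the operator $x\mapsto\int_0^te^{-\kappa_j(t-s)}x_s\dd W_s$. It acts componentwise and has norm at most $1/(2\kappa_j)$ on the adapted processes in $L^2(\Omega\times(0,1))$.

By Plancherel's theorem, $\|g_j*e^{-\lambda\cdot}-e^{-\lambda\cdot}\|_{L^2}^2\le1/(2\kappa_j)$ for every $\lambda>0$. The kernel in \eqref{eq:true} therefore differs from $\varphi_j$ by at most $e^{\OO(m)}\gamma^{-1/2}$ in $L^2$, and its norm is at most $\sqrt b$. Let $\Delta_j=b^{-j/2}\|K^j-J^j\|_{L^2(\Omega\times(0,1))}$. Comparison with \eqref{eq:cascade} gives
\[
\Delta_0\lesssim\gamma^{-1/2},\qquad\Delta_j\le(1+1/\gamma)\Delta_{j-1}+e^{\OO(m)}\gamma^{-1/2}.
\]
Hence $\Delta_m\le e^{\OO(m)}\gamma^{-1/2}$.

The masses of the absorbing states at time $1$, summed over the signs with weight $\sigma_1\cdots\sigma_{m+1}$, form the vector
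\[
\int_0^1\kappa_{m+1}O_s^{m+1}\dd s=\int_0^1\big(1-e^{-\kappa_{m+1}(1-s)}\big)E_s^{m+1}\dd W_s .
\]
Multiplying it by $\gamma p_m^{-1}\kappa_{m+1}(V_1\otimes\dots\otimes V_m)$ defines a linear map $\Lambda:L^1(\mu)\to\RR^d$. For large $m$,
\begin{equation}\label{eq:Lambda}
\|\Lambda Z_1-\zeta_m\|_{L^2(\mathbb Q)}\le\gamma^{-1/3}\sqrt d,\qquad\|\Lambda\|\le b^{m(m+1)/4}\gamma^{\OO(m)}=:1/\epsilon_m .
\end{equation}
This $\epsilon_m$ satisfies \eqref{eq:epsm}.

\emph{Counting.} Let $\epsilon\le\epsilon_m$ and $\varrho=\|Z_1\|_{L^1}$. The hypothesis says that $\E_{\mathbb Q}\dist(Z_1,\varrho\mathcal A)\le\epsilon$. Since $\E_{\mathbb Q}\varrho^2\le e$, rounding $\varrho$ down to a multiple of $\epsilon$ in $[0,1/\epsilon]$ costs $\OO(\epsilon)$ in the mean. We obtain a deterministic set $\mathcal A'$ with $\log_2\#\mathcal A'\le\beta+\OO(L)$ and $\E_{\mathbb Q}\dist(Z_1,\mathcal A')\lesssim\epsilon$. By \eqref{eq:Lambda},
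\[
\E_{\mathbb Q}\dist(\zeta_m,\Lambda\mathcal A')\le\OO(1)+\gamma^{-1/3}\sqrt d<e^{-c_2m}\sqrt d
\]
for large $m$. Proposition \ref{prop:cascade} forces $\beta+\OO(L)>e^{-c_2m}d$, and the claim follows as explained after \eqref{eq:epsm}.
\end{proof}

\begin{rem}
Theorem \ref{theo:hmm} also bounds the dimension of regular filters. Suppose that $\widehat\pi_1$ is a $\Theta$-Lipschitz function of a statistic in $\RR^r$ with second moment at most $\Theta^2$, where $\Theta\ge2$. Rounding the statistic gives $\beta=\OO(r\log(r\Theta/\epsilon))$ at accuracy $2\epsilon$. Thus $r$ is at least \eqref{eq:rate} whenever $\log\log\Theta=o(\sqrt{L\log L})$.
\end{rem}

\subsection{A system with scalar output}
The lower bound persists if $A$ is self-adjoint and only one linear functional of the state is required.

\begin{theo}[Sharp memory bound]\label{theo:scalar}
There is a system \eqref{eq:sys} with one Wiener process, $A=A^*\le-1$, $\|N\|\le1$, a deterministic initial state and a scalar output, for which
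\[
\beta(\epsilon)=\exp\big((2+o(1))\sqrt{L\log L}\big).
\]
\end{theo}
\begin{proof}
The space $X$ is an orthogonal sum of blocks, one for each large $m$. The $m$-th block is the orthogonal sum of the spaces in the chain
\[
X_0\to X_1\to\dots\to X_m\to X^\circ\to X_m'\to\dots\to X_1'\to X_0',
\]
where $X_j$ and $X_j'$ are copies of $(\RR^b)^{\otimes j}$ and $X^\circ$ is a copy of $(\RR^b)^{\otimes m}$. The operator $N$ acts along the arrows. It maps $x\in X_{j-1}$ to $b^{-1/2}x\otimes\mathbf 1$, is the identity on the two middle arrows, maps $x\otimes y\in X'_j$ to $b^{-1/2}\langle y,\mathbf 1\rangle x$, and vanishes on $X_0'$. With $D$ acting on the last tensor factor, let
\[
A=\begin{cases}-1&\text{on }X_0\text{ and }X^\circ,\\-1-b^jD&\text{on }X_j,\ j\ge1,\\-D&\text{on }X_j',\ j\ge1,\\-2^m&\text{on }X_0'.\end{cases}
\]
The initial state has the component $1/m$ in each $X_0$. The output is the sum of the $X_0'$-components with weights $1/m$. Since $2A+N^*N\le-1$, Assumption \ref{ass:sys} holds, and Corollary \ref{corr:bits} gives the upper bound.

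Write $x^\circ$ for the $X^\circ$-component of $x$ in block $m$. Comparison with \eqref{eq:cascade} shows that
\begin{equation}\label{eq:write}
Z_1^\circ=(em)^{-1}b^{-m/2}\,b^{-m(m+1)/4}\,(\Gamma^{1/2})^{\otimes m}\zeta_m .
\end{equation}
We claim that this component can be read off from the future output:
\begin{equation}\label{eq:read}
\E\int_0^\infty|C\Phi_tx|^2\dd t\ge e^{-\OO(m^2)}|x^\circ|^2\qquad(x\in X).
\end{equation}
Keeping only the chaos of order $m+1$, the left-hand side is at least the squared $L^2((0,\infty)^{m+2})$-norm of
\[
CT_{\tau_{m+1}}N\cdots T_{\tau_1}NT_{\tau_0}x=\sum_ne^{-2^n\tau_{m+1}}\chi_n(\tau_0,\dots,\tau_m),
\]
where $\chi_n$ comes from block $n$. By \eqref{eq:cauchy} for the exponents $2^n$, the function $e^{-2^m\tau}$ has distance at least $c2^{-m/2}$ from the span of the others. Moreover,
\[
\chi_m=m^{-1}b^{-m/2}e^{-\tau_0}\big\langle x^\circ,e^{-\tau_mD}\mathbf 1\otimes\dots\otimes e^{-\tau_1D}\mathbf 1\big\rangle
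\]
has squared norm $\frac12m^{-2}b^{-m}\langle\Gamma^{\otimes m}x^\circ,x^\circ\rangle$. This proves \eqref{eq:read}.

For a $\beta$-bit model and $t\ge1$, the output $\widehat Y_t$ is a function of $S_1$ and the increments of $W$ after time $1$. The conditional expectation of $Y_t$ given these data is $C\Phi_{t,1}\E(Z_1\mid S_1)$. By \eqref{eq:read} and \eqref{eq:write},
\[
\|Y-\widehat Y\|_{L^2(\Omega_\infty)}\ge e^{-\OO(m^2)}b^{-m(m+1)/4}\|\zeta_m-\E(\zeta_m\mid S_1)\|_{L^2(\Omega)} .
\]
If $\beta\le e^{-c_2m}d$, Proposition \ref{prop:cascade} shows that the error exceeds a quantity $\epsilon_m$ of the form \eqref{eq:epsm}. This gives the lower bound.
\end{proof}

\subsection{Comparison with linear reduced models}
A simpler version of the last example separates Theorem \ref{theo:upper} from every linear time-invariant method, including balanced truncation.

\begin{prop}\label{prop:linear}
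There are $c>0$ and a system \eqref{eq:sys} with one Wiener process, $A=A^*\le-1$, $\|N\|\le1$ and a scalar output, such that the following holds for small $\epsilon$ and $u=0$. If the output of a mean-square stable system of the form \eqref{eq:sys} on $\RR^r$ satisfies $\|Y-\widetilde C\widetilde Z\|_{L^2(\Omega_\infty)}\le\epsilon$, then $r\ge\epsilon^{-c}$.
\end{prop}
\begin{proof}
In the construction of Theorem \ref{theo:scalar}, take $b=2$ and $D=\operatorname{diag}(1,2)$ in every block, and let $A=-D$ also on $X_j$ for $j\ge1$. The proof of \eqref{eq:read} now gives the constant $e^{-\OO(m)}$. Hence there is a linear map $\Lambda$ on $L^2(\Omega_\infty)$, of norm $e^{\OO(m)}$, that sends $C\Phi_\cdot x$ to $x^\circ$.

Let $\mathcal V$ be the image under $\Lambda$ of all free outputs of the reduced system, so that $\dim\mathcal V\le r$. The Markov property at time $t$ gives
\[
\epsilon^2\ge e^{-\OO(m)}\E\dist(Z_t^\circ,\mathcal V)^2\qquad\text{for all }t\ge0 .
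\]
We integrate this against $e^{-t}$. By It\^o's isometry,
\[
\int_0^\infty e^{-t}\,\E\big(Z_t^\circ Z_t^{\circ*}\big)\dd t=\frac{2^{-m}}{9m^2}\begin{pmatrix}1/3&1/4\\1/4&1/5\end{pmatrix}^{\otimes m}\ge e^{-\OO(m)}I .
\]
Thus $\epsilon\ge e^{-\OO(m)}$ whenever $r<2^m$, which proves the claim.
\end{proof}

\end{document}
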